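\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\logit}{logit}

\begin{document}
\title{Wherever the cut falls:\\ a sharp odds ratio condition for graded confounders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Knaeble and Chan showed that a dichotomous covariate can produce Simpson's paradox only if the product of two Yule coefficients exceeds the observed correlation. Many dichotomous covariates are made by cutting a graded quantity in two. This article asks how much confounding the uncut quantity can produce when its crude odds ratios with exposure and outcome are bounded at every cut point. The dichotomous condition fails already with three levels. Assuming that one of the two risks is monotone in the covariate, we find the best possible threshold for the observed odds ratio, in closed form, for every number of levels and for continuous covariates. The Knaeble--Chan condition becomes valid again when its product is multiplied by $4/3$, and no smaller constant works. We also give a necessary and sufficient condition for reversing a given table, and a sharp odds ratio condition for least-squares reversals among arbitrary real variables. The results are applied to an association between Zika virus infection and birth defects.
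\end{abstract}

\section{Introduction}
\label{int}
Simpson's paradox occurs when an exposure $X$ and an outcome $Y$ are positively associated in a population and negatively associated at every level of a covariate $W$. When $W$ has not been measured, one asks how strongly it would have to be related to $X$ and $Y$ for this to happen. The argument goes back to \citet{Cornfield59}. Unless stated otherwise, $X$ and $Y$ are indicator variables with odds ratio $OR_{XY}>1$.

For dichotomous $W$, \citet{KC18} proved that the paradox requires their Odds Ratio Condition,
\begin{equation}\label{KC}
r(X,Y)<\Upsilon(OR_{WX})\,\Upsilon(OR_{WY}),\qquad \Upsilon(\theta)=\frac{\sqrt\theta-1}{\sqrt\theta+1}.
\end{equation}
Here $r$ is the correlation and $\Upsilon$ is Yule's coefficient of colligation. The condition uses only crude odds ratios of pairs of variables, which can be taken from other studies. The covariate in their application is insufficient intake of folic acid. But intake is a graded quantity, and an odds ratio for insufficient intake describes one way of cutting it. Suppose that (\ref{KC}) rules out the paradox wherever the cut is placed. Can intake itself still produce the paradox, and if so, what should replace (\ref{KC})?

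The closest earlier results allow any number of levels but measure strength differently. The bounds of \citet{Lee11} and \citet{Ding14,Ding16} for relative risks use the most extreme levels of $W$, however rare those levels are. On that scale a dichotomous covariate is the worst case; see also \citet{Wang06}. \citet{Ding14} found that the number of levels does matter for risk differences. Odds ratios at cut points are the standard parameters for ordinal data \citep{Plackett65,McCullagh80,Dale86}, and monotone risks are commonly assumed in order to sign confounding bias \citep{VanderWeele08}. We know of no earlier sharp bound on confounding in terms of these odds ratios for more than two levels.

This article supplies one. Section \ref{meth} defines the conditions and Section \ref{res} presents the results. Section \ref{app} returns to folic acid, and Section \ref{dis} discusses scope. All proofs are in the appendix.

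\section{Methods}
\label{meth}
Let $W$ be a real random variable with at most $k\ge2$ values, called levels. The case $k=\infty$ means that $W$ is unrestricted. The two risks are $f(W)=P(X=1|W)$ and $g(W)=P(Y=1|W)$. The \emph{cut odds ratios} of $W$ with $X$ are the odds ratios between $X$ and the nonconstant indicators $1\{W>t\}$. Fix $A,B>1$. We call $W$ \emph{admissible} if its cut odds ratios with $X$ are at most $A$, its cut odds ratios with $Y$ are at most $B$, and at least one of $f$ and $g$ is nondecreasing.

Strong Simpson's Paradox occurs when $\Cov(X,Y|W)<0$ almost surely. A Stratified Reversal occurs when $E\{\Cov(X,Y|W)\}<0$, so the former implies the latter. With finitely many levels, a Stratified Reversal means that $X$ has a negative coefficient when $Y$ is regressed on $X$ and the indicators of the levels. Equivalently, the Mantel--Haenszel odds ratio is below one.

For $\theta>1$ define
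\[
\rho_k(\theta)=\frac{\theta+1}{\theta-1}-\frac{2\theta\,k\sinh(k^{-1}\log\theta)}{(\theta-1)^2},\qquad
\rho_\infty(\theta)=\frac{\theta+1}{\theta-1}-\frac{2\theta\log\theta}{(\theta-1)^2}.
\]
These coefficients increase with $k$ from $\rho_2=\Upsilon$ to $\rho_\infty$, which is Spearman's coefficient for Plackett's distribution \citep{Mardia67}. The Cut Point Condition is
\begin{equation}\label{CPC}
OR_{XY}<\Gamma_k(A,B)=\left\{1-\frac{(A-1)(B-1)}{AB-1}\,\rho_k(AB)\right\}^{-1}.
\end{equation}

A finer condition uses the margins $p=P(X=1)$ and $q=P(Y=1)$. Define $x(u)$ on $[0,1]$ by requiring $\sinh x(u)$ to be affine in $u$, with
\[
x(0)=\tfrac12(\logit p-\log A),\qquad x(1)=\tfrac12(\logit p+\log A).
\]
Define $y(u)$ in the same way from $q$ and $B$, and set $\logit f^*=2x$ and $\logit g^*=2y$. For a partition $\mathcal U$ of $[0,1]$ into intervals $I$, let
\[
T(\mathcal U)=\sum_{I\in\mathcal U}\frac1{|I|}\int_If^*\int_Ig^*.
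\]
Let $T_k$ be its value at the partition into $k$ intervals that carry equal shares of
\[
\int_0^1\sqrt{f^*(1-f^*)\,g^*(1-g^*)}\;du,
\]
and let $T_\infty=\int_0^1f^*g^*$. The Exact Condition is $P(X=1,Y=1)<T_k$.

\section{Results}
\label{res}
Table \ref{T1} shows that (\ref{KC}) does not extend to graded covariates. Both risks take the values $1/4$, $1/2$, $3/4$, and all four cut odds ratios equal $5$. Since $r(X,Y)=.157$ exceeds $\Upsilon(5)^2=.146$, condition (\ref{KC}) fails at both cuts. Nevertheless the association is negative at all three levels.

\begin{table}[ht]
\centering
\caption{Strong Simpson's Paradox, although (\ref{KC}) fails at every cut.}
\label{T1}
\begin{tabular}{ccccc}
\hline
$(X,Y)$&$(1,1)$&$(1,0)$&$(0,1)$&$(0,0)$\\
\hline
$W=1$&24&76&76&224\\
$W=2$&99&101&101&99\\
$W=3$&224&76&76&24\\
Total&347&253&253&347\\
\hline
\end{tabular}
\end{table}

Our main result, Theorem \ref{main}, is that for every $k$ and every admissible $W$,
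\[
\text{Stratified Reversal}\implies\text{Cut Point Condition},
\]
and that $\Gamma_k(A,B)$ cannot be lowered for any $k$, $A$ and $B$. A simpler consequence, Corollary \ref{fourthirds}, is that whatever the number of levels, a Stratified Reversal requires
\[
r(X,Y)\le\Upsilon(OR_{XY})<\tfrac43\,\Upsilon(A)\,\Upsilon(B).
\]
The constant $4/3$ is best possible. When the whole $2\times2$ table is known, Theorem \ref{exact} gives a complete answer. Some admissible covariate with at most $k$ levels produces Strong Simpson's Paradox if and only if the Exact Condition holds.

For two levels the threshold is $\Gamma_2=\{(\sqrt{AB}+1)/(\sqrt A+\sqrt B)\}^2$. This expression is familiar from \citet{Yanagawa84} and \citet{Lee11}, and from contraction in Hilbert's projective metric \citep{Birkhoff57,Cohen23}. The new cases are $3\le k\le\infty$.

To compare with earlier bounds, suppose that $k\ge3$, that both risks are nondecreasing, and that $X$ and $Y$ are independent given $W$. The odds of exposure at any level are then within a factor $A$ of the overall odds, and likewise for the outcome with $B$. Rare end levels approach these limits. From this information the bounding factors of \citet{Lee11} and \citet{Ding16} limit the relative risk $RR_{XY}$ to
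\[
\left(\frac{AB+1}{A+B}\right)^2\qquad\text{and}\qquad\frac{AB^2}{A+B^2-1},
\]
respectively. The inequality $\tanh\delta<\delta$, with $\theta=e^{2\delta}$, gives $\rho_\infty(\theta)<(\theta-1)/(\theta+1)$. Hence
\begin{equation}\label{simple}
\Gamma_k(A,B)<\frac{AB+1}{A+B}<\frac{AB}{A+B-1}<\min\{A,B\}.
\end{equation}
Since $RR_{XY}\le OR_{XY}$, the new threshold improves both bounds in this setting, and it is below the square root of the first. Table \ref{T2} gives examples.

\begin{table}[ht]
\centering
\caption{Bounds on a spurious association, given the cut odds ratios.}
\label{T2}
\begin{tabular}{cccccc}
\hline
$A=B$&$\Gamma_2$&$\Gamma_3$&$\Gamma_\infty$&From Lee&From Ding--VanderWeele\\
\hline
2&1.125&1.149&1.169&1.563&1.600\\
4&1.563&1.690&1.797&4.516&3.368\\
9&2.778&3.285&3.718&20.753&8.191\\
\hline
\end{tabular}
\end{table}

Finally, let $X$, $Y$ and $W$ be any real variables with finite positive variances, and form cut odds ratios by cutting both members of a pair. A Least-Squares Reversal occurs when $r(X,Y)>0$ but $X$ has a negative coefficient in the linear regression of $Y$ on $X$ and $W$. Choose the sign of $W$ so that $r(W,Y)\ge0$. Theorem \ref{ls} shows that if the cut odds ratios are at most $A$ and $B$, such a reversal requires
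\[
r(X,Y)<\rho_\infty(A)\,\rho_\infty(B).
\]
This is also best possible, and it needs no monotonicity.

\section{Application}
\label{app}
The illustrative table of \citet{KC18} has $91$ birth defects and $1784$ unaffected births among pregnancies with evidence of Zika virus infection. The corresponding counts without such evidence are $501$ and $16533$, so $OR_{XY}=1.683$. Let $W$ be the shortfall in folic acid intake, and suppose that the risk of a defect does not decrease with $W$. Knaeble and Chan bound the odds ratio between deficiency and defects by $1.4$, and conclude that a reversal needs $OR_{WX}>5$. If the bound $1.4$ holds at every cut, then (\ref{simple}) excludes a Stratified Reversal however finely intake is measured and however strongly it is related to infection.

For other candidate covariates one can report the value of $A=B$ at which $\Gamma_k$ reaches $1.683$. It is $4.51$ for two levels, $3.98$ for three levels, and $3.67$ for unrestricted $W$. Odds ratios of $4$ are therefore too weak for a dichotomous covariate, but they are enough for a graded one. Take four levels with prevalences $.4,.3,.2,.1$, the observed margins, and all cut odds ratios equal to $4$. The infection risks are then $.0389,.0824,.1639,.2611$, and the defect risks are $.0115,.0243,.0512,.0916$. Independence within levels would give $91.7$ defects among infected pregnancies. The observed $91$ is thus compatible with a negative association at every level.

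\section{Discussion}
\label{dis}
The proof of Theorem \ref{main} first reduces to tables with constant cut odds ratios. For these, $1-1/OR_{XY}$ is a fixed multiple of a rank correlation, which is easy to bound when $p+q=1$. The main step is a flow that carries any such table to one with $p+q=1$ while conserving a function of its three odds ratios. The conservation laws are forms of the classical addition theorems for elliptic integrals, though we verify them directly. For weak confounding the gain from $k$ levels is proportional to $1-1/k^2$, which explains the factor $4/3$. That limit is in the spirit of the calculations of \citet{Cochran68} on subclassification.

Monotonicity cannot simply be dropped. Take two end levels of probability $1/4$ with $f=g=1/2$. Between them place $2n$ equally likely levels on which $f=g$ alternates between $1/4$ and $3/4$. Conditional independence gives $OR_{XY}=(9/7)^2$ for every $n$, while the cut odds ratios tend uniformly to one.

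The bounds $A$ and $B$ must hold at all cuts, including those in the tails, so an estimate at one cut does not suffice. Interaction between $X$ and $W$ is allowed, but the conclusion then concerns the least-squares weighting of the levels. A risk difference standardized to the whole population may have a different sign. The bounds of \citet{Ding16} cover that quantity without monotonicity, using parameters that condition on $X$.

In summary, crude odds ratios remain usable for sensitivity analysis when a monotone covariate has been dichotomized. The price of the dichotomization is the replacement of $\rho_2$ by $\rho_k$ in (\ref{CPC}).

\section*{Appendix: Proofs}
With the margins of a $2\times2$ table fixed, its odds ratio is a strictly increasing function of its covariance. We use this fact repeatedly, together with
\begin{equation}\label{total}
\Cov(X,Y)=E\{\Cov(X,Y|W)\}+\Cov(f,g).
\end{equation}
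Until Theorem \ref{main}, $k$ is finite and $W$ has levels $1,\dots,k$ of positive probability. Then
\begin{equation}\label{parts}
\Cov(f,g)=\sum_{l=1}^{k-1}(f_{l+1}-f_l)\Cov(1\{W>l\},Y),
\end{equation}
and the same holds with the roles of $X$ and $Y$ exchanged.

A \emph{chain} consists of numbers $a,b>0$ and points $(x_0,y_0),\dots,(x_k,y_k)$ in strictly increasing order on a curve $a\sinh x-b\sinh y=\text{constant}$. It defines a table as follows. Level $j$ has mass
\[
w_j=a(\sinh x_j-\sinh x_{j-1})=b(\sinh y_j-\sinh y_{j-1}).
\]
Within that level $X$ and $Y$ are independent, with log odds $x_{j-1}+x_j$ and $y_{j-1}+y_j$. Probabilities are masses divided by the total mass. Both risks are strictly increasing, so $\Cov(X,Y)>0$.

\begin{lemma}\label{chain}
In a chain, $\logit p=x_0+x_k$ and every cut odds ratio of $W$ with $X$ equals $e^{x_k-x_0}$. The same holds for $q$, $y$ and $Y$.
\end{lemma}
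\begin{proof}
The masses of $X=1$ and $X=0$ at level $j$ are $\frac a2(e^{x_j}-e^{x_{j-1}})$ and $\frac a2(e^{-x_{j-1}}-e^{-x_j})$, because these have the right sum and ratio. Both telescope, so the pooled levels $i+1,\dots,j$ have log odds $x_i+x_j$. The log odds ratio at cut $l$ is $(x_l+x_k)-(x_0+x_l)$.
\end{proof}

For a chain we write $A=e^{x_k-x_0}$ and $B=e^{y_k-y_0}$. Given $p,q,A,B$ and a partition $\mathcal U$ with endpoints $0=u_0<\dots<u_k=1$, the points $(x(u_j),y(u_j))$ of Section \ref{meth} form a chain with these parameters and with $w_j=u_j-u_{j-1}$. Since $du=a\cosh x\,dx$, we have $f^*du=\frac a2e^xdx$. The risks of this chain are therefore the averages of $f^*$ and $g^*$ over the intervals, and its value of $P(X=1,Y=1)$ is $T(\mathcal U)$.

\begin{proposition}\label{reduce}
If $W$ is admissible and $u_j=P(W\le j)$, then $\Cov(f,g)\le T(\mathcal U)-pq$.
\end{proposition}
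\begin{proof}
Let $\tilde f,\tilde g$ be the risks of the chain just described. Its cut odds ratios are the largest allowed, and hence so are its covariances at each cut. If $f$ is nondecreasing, (\ref{parts}) gives $\Cov(f,g)\le\Cov(f,\tilde g)$. Since $\tilde g$ is increasing, the exchanged form of (\ref{parts}) gives $\Cov(f,\tilde g)\le\Cov(\tilde f,\tilde g)$. The case of nondecreasing $g$ is symmetric.
\end{proof}

For positive probability vectors $\pi^+,\pi^-$ on $\{1,\dots,k\}$ with distribution functions $F^+,F^-$, the rank correlation of \citet{Somers62} is
\[
d(\pi^+,\pi^-)=\sum_{i<j}(\pi_i^-\pi_j^+-\pi_i^+\pi_j^-)=\sum_{j=1}^k(F^-_{j-1}F^+_j-F^+_{j-1}F^-_j).
\]
The cut odds ratios of $\pi^+$ against $\pi^-$ are $(1-F_j^+)F_j^-/\{F_j^+(1-F_j^-)\}$ for $0<j<k$. The continuous version of the area computed in the next lemma appears in \citet{Walter02}.

\begin{lemma}\label{somers}
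If these odds ratios are at most $\theta>1$, then $d(\pi^+,\pi^-)\le\rho_k(\theta)$. Equality holds for some pair whose cut odds ratios all equal $\theta$.
\end{lemma}
\begin{proof}
For fixed $F^-$, $d$ is affine in $F^+$, and $F_j^+$ has coefficient $F^-_{j-1}-F^-_{j+1}<0$. So we may assume that all the odds ratios equal $\theta=e^{2\delta}$. Then there are $-\delta=z_0<\dots<z_k=\delta$ with
\begin{equation}\label{roc}
F_j^-=\frac{e^\delta-e^{-z_j}}{2\sinh\delta},\qquad F_j^+=\frac{e^{z_j}-e^{-\delta}}{2\sinh\delta},
\end{equation}
and every such sequence can occur. The $j$th term of $d$, multiplied by $4\sinh^2\delta$, is
\[
e^\delta(e^{z_j}-e^{z_{j-1}})+e^{-\delta}(e^{-z_{j-1}}-e^{-z_j})-2\sinh(z_j-z_{j-1}).
\]
Summing and using the convexity of $\sinh$ on $(0,\infty)$,
\[
d=\frac{\sinh2\delta-\sum_j\sinh(z_j-z_{j-1})}{2\sinh^2\delta}\le\frac{\sinh2\delta-k\sinh(2\delta/k)}{2\sinh^2\delta}=\rho_k(\theta),
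\]
with equality for equally spaced $z_j$.
\end{proof}

\begin{lemma}\label{identity}
In a chain let $\pi^+$ be the law of $W$ given $X=Y=1$, let $\pi^-$ be its law given $X=Y=0$, and put $d=d(\pi^+,\pi^-)$. Then
\[
1-\frac1{OR_{XY}}=\frac{(A-1)(B-1)}{AB-1}\,d.
\]
\end{lemma}
\begin{proof}
Normalize the masses and let $P_{11},P_{00}$ be the probabilities of the two conditioning events. Put $s_{ij}=(1-f_i)f_j$ and $t_{ij}=(1-g_i)g_j$. Then
\begin{align*}
P_{11}P_{00}\,d&=\sum_{i<j}w_iw_j(s_{ij}t_{ij}-s_{ji}t_{ji})\\
&=\frac12\sum_{i<j}w_iw_j\{(f_j-f_i)(t_{ij}+t_{ji})+(g_j-g_i)(s_{ij}+s_{ji})\}.
\end{align*}
The sums of $w_iw_jt_{ij}$ and $w_iw_jt_{ji}$ over $i\le l<j$ are the two cross products in the table of $1\{W>l\}$ and $Y$. Their ratio is $B$ and their difference is $\Cov(1\{W>l\},Y)$, so their sum is $(B+1)/(B-1)$ times this covariance. Write $f_j-f_i=\sum_{i\le l<j}(f_{l+1}-f_l)$, apply (\ref{parts}), and treat the second term symmetrically. This gives
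\[
P_{11}P_{00}\,d=\frac12\left(\frac{B+1}{B-1}+\frac{A+1}{A-1}\right)\Cov(X,Y)=\frac{AB-1}{(A-1)(B-1)}\Cov(X,Y).
\]
Finally, $\Cov(X,Y)=P_{11}P_{00}(1-1/OR_{XY})$.
\end{proof}

For a chain put $\alpha=\frac12\log A$, $\beta=\frac12\log B$ and $\delta=\alpha+\beta$. The coefficient of $d$ in Lemma \ref{identity} is $2\sinh\alpha\sinh\beta/\sinh\delta$, so
\begin{equation}\label{M}
M:=\frac{OR_{XY}+1}{OR_{XY}-1}\sinh\alpha\sinh\beta-\cosh\alpha\cosh\beta=\frac{\sinh\delta}{d}-\cosh\delta.
\end{equation}

\begin{lemma}\label{flow}
For every chain there is a chain with $p+q=1$ that has the same $k$, the same $M$, and no larger $\delta$.
\end{lemma}
\begin{proof}
Keep $a$ and $b$ fixed and move every point by
\[
\dot x=b\cosh y,\qquad \dot y=a\cosh x.
\]
This preserves the curve and, by uniqueness of solutions, the order of the points. So chains remain chains.

For any two points $i<j$, let $\bar x,\bar y$ be the midpoints of their coordinates and let $\alpha,\beta$ be the half differences. For the pair $(0,k)$ this agrees with the notation above. The mass between the points is $2a\sinh\alpha\cosh\bar x=2b\sinh\beta\cosh\bar y$. Divide it by $4\cosh\bar x\cosh\bar y$ to get
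\begin{equation}\label{sigma}
\sigma=\frac{a\sinh\alpha}{2\cosh\bar y}=\frac{b\sinh\beta}{2\cosh\bar x}.
\end{equation}
The equations of motion give
\begin{align*}
\dot{\bar x}&=b\cosh\bar y\cosh\beta,&\dot\alpha&=b\sinh\bar y\sinh\beta=2\sigma\cosh\bar x\sinh\bar y,\\
\dot{\bar y}&=a\cosh\bar x\cosh\alpha,&\dot\beta&=a\sinh\bar x\sinh\alpha=2\sigma\sinh\bar x\cosh\bar y.
\end{align*}
Hence $\dot\sigma/\sigma=\dot\alpha\coth\alpha-\dot{\bar y}\tanh\bar y=0$. Using (\ref{sigma}) again,
\begin{equation}\label{tele}
\frac d{dt}\left(\sigma e^{\bar x+\bar y}\right)=\frac{ab}2e^{\bar x+\bar y}\sinh(\alpha+\beta)=\frac{ab}4\left(e^{x_j+y_j}-e^{x_i+y_i}\right).
\end{equation}
For the pair $(j-1,j)$, the quantity $\sigma e^{\bar x+\bar y}$ is the mass $w_jf_jg_j$ of $X=Y=1$ at level $j$.

From now on the symbols refer to the pair $(0,k)$. Since (\ref{tele}) telescopes,
\[
c=\sum_jw_jf_jg_j-\sigma e^{\bar x+\bar y}
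\]
is constant in time. By Lemma \ref{chain} it is the total mass times $\Cov(X,Y)$, so $c>0$. The pooled table has diagonal masses $\sigma e^{\pm(\bar x+\bar y)}+c$ and off-diagonal masses $\sigma e^{\pm(\bar x-\bar y)}-c$. Therefore
\[
\frac{OR_{XY}+1}{OR_{XY}-1}=\frac{\sigma^2+c^2+2\sigma c\sinh\bar x\sinh\bar y}{2\sigma c\cosh\bar x\cosh\bar y}.
\]
By (\ref{sigma}), $ab\sinh\alpha\sinh\beta=4\sigma^2\cosh\bar x\cosh\bar y$, and so
\[
M=\frac{2\sigma(\sigma^2+c^2)}{abc}+\frac{4\sigma^2}{ab}\sinh\bar x\sinh\bar y-\cosh\alpha\cosh\beta.
\]
The first term is constant. The second term and $\cosh\alpha\cosh\beta$ both have derivative
\[
\sinh\alpha\sinh\beta\,(b\sinh\bar y\cosh\beta+a\sinh\bar x\cosh\alpha).
\]
Thus $M$ is constant.

Put $z=\bar x+\bar y=\frac12(\logit p+\logit q)$. Then $\dot z\ge a+b$ and $\dot\delta=2\sigma\sinh z$. Run time forward if $z<0$ and backward if $z>0$. Until $z$ vanishes, both $|z|$ and $\delta$ decrease. Every $x_j+y_j$ lies in $[z-\delta,z+\delta]$, so the points stay in a compact part of the curve and the solution continues to exist. It reaches $z=0$, which means $p+q=1$, in finite time.
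\end{proof}

\begin{lemma}\label{mono}
The function $M_k(\delta)=\sinh\delta/\rho_k(e^{2\delta})-\cosh\delta$ is nonincreasing on $(0,\infty)$.
\end{lemma}
\begin{proof}
Put $t=\delta/k$ and $\gamma=k\sinh t\cosh t$. Then
\[
M_k=\frac{\gamma\cosh\delta-\sinh\delta}{\sinh\delta\cosh\delta-\gamma},\qquad
M_k'=-\frac{\sinh\delta\,\{\gamma^2+\gamma\sinh\delta\cosh\delta-2\cosh^2t\sinh^2\delta\}}{(\sinh\delta\cosh\delta-\gamma)^2}.
\]
The expression in braces is $\frac14H(t)\cosh t$, where
\[
H(t)=(4-k^2)\cosh t+k^2\cosh3t-(k+2)\cosh((2k-1)t)+(k-2)\cosh((2k+1)t).
\]
For $k=2$ we have $H=0$. For $k\ge3$, the coefficient of $t^{2n}/(2n)!$ in $H$ is
\[
(4-k^2)+k^29^n-(k+2)(2k-1)^{2n}+(k-2)(2k+1)^{2n}.
\]
This vanishes at $n=0,1,2$. By Rolle's theorem, a nontrivial combination of four distinct exponentials in $n$ has at most three real zeros. The coefficient is positive for large $n$, and hence for all $n>2$. So $H\ge0$.
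\end{proof}

\begin{proposition}\label{bound}
Every chain satisfies $OR_{XY}\le\Gamma_k(A,B)$.
\end{proposition}
\begin{proof}
By Lemma \ref{identity} and (\ref{M}), the claim is equivalent to $d\le\rho_k(AB)$, and also to $M\ge M_k(\delta)$. By Lemmas \ref{flow} and \ref{mono} it suffices to prove it when $p+q=1$.

Fix a cut. Conditionally on $W$ lying above the cut, let $p_1,q_1$ be the means of $X,Y$ and let $c_1$ be their covariance. Both risks are increasing, so $c_1\ge0$ and $p_1+q_1>1$. The latter says that $p_1q_1>(1-p_1)(1-q_1)$. Hence the ratio of the masses of $(1,1)$ and $(0,0)$ above the cut is
\[
\frac{p_1q_1+c_1}{(1-p_1)(1-q_1)+c_1}\le\frac{p_1q_1}{(1-p_1)(1-q_1)}.
\]
Below the cut the means sum to less than one, and the corresponding inequality is reversed. Dividing one by the other, the cut odds ratio of $\pi^+$ against $\pi^-$ is at most $AB$. Lemma \ref{somers} gives $d\le\rho_k(AB)$.
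\end{proof}

\begin{proposition}\label{sharp}
For fixed $k,A,B$ there are chains in which $OR_{XY}$ and $RR_{XY}$ are both arbitrarily close to $\Gamma_k(A,B)$.
\end{proposition}
\begin{proof}
Take a pair $(\pi^+_*,\pi^-_*)$ attaining equality in Lemma \ref{somers} for $\theta=AB$. Let $w$ be the probability vector whose cut odds ratios against $\pi^-_*$ all equal $A$. Those of $\pi^+_*$ against $w$ then equal $B$. Consider the chains with masses $w$ as $p\to1$ and $q\to0$, so that every $f_j\to1$ and every $g_j\to0$. The laws of $W$ given $X=1$ and given $Y=0$ tend to $w$. Because the cut odds ratios are fixed, the laws given $X=0$ and given $Y=1$ tend to $\pi^-_*$ and $\pi^+_*$. Weighting these by $1-g_j\to1$ and $f_j\to1$, respectively, shows that $\pi^\pm\to\pi^\pm_*$. Lemma \ref{identity} gives $OR_{XY}\to\Gamma_k$. Also $RR_{XY}/OR_{XY}\to1$, since every $g_j\to0$.
\end{proof}

These propositions give the main theorem.

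\begin{theorem}[the sharp cut point condition]\label{main}
Let $2\le k\le\infty$, and let $W$ be admissible with at most $k$ levels. If $E\{\Cov(X,Y|W)\}\le0$, then $OR_{XY}\le\Gamma_k(A,B)$. The inequality is strict under a Stratified Reversal. Conversely, Strong Simpson's Paradox occurs for such $W$ with $OR_{XY}$ and $RR_{XY}$ arbitrarily close to $\Gamma_k(A,B)$.
\end{theorem}
\begin{proof}
Let $c_k$ be the covariance of the $2\times2$ table with margins $p,q$ and odds ratio $\Gamma_k$. It is positive and increases with $k$. For finite $k$, Propositions \ref{reduce} and \ref{bound} give $\Cov(f,g)\le c_k$. For $k=\infty$, group $W$ by nested finite partitions of the line into intervals that generate the Borel sets. Each grouped variable is admissible, and its risks converge to $f$ and $g$ in $L^2$ by martingale convergence. So $\Cov(f,g)\le c_\infty$. The first two claims now follow from (\ref{total}).

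For the last claim take a chain from Proposition \ref{sharp}, using $\Gamma_k\to\Gamma_\infty$ in the unrestricted case. At each level, subtract a small $\epsilon>0$ from the conditional probabilities of $(1,1)$ and $(0,0)$ and add it to the other two. This leaves $f$ and $g$ unchanged and makes $\Cov(X,Y|W)=-\epsilon$.
\end{proof}

\begin{corollary}\label{fourthirds}
For admissible $W$, a Stratified Reversal implies
\[
r(X,Y)\le\Upsilon(OR_{XY})<\tfrac43\Upsilon(A)\Upsilon(B).
\]
No smaller constant bounds $r(X,Y)/\{\Upsilon(A)\Upsilon(B)\}$, even under Strong Simpson's Paradox.
\end{corollary}
\begin{proof}
The bound $r\le\Upsilon(OR)$ for positively associated $2\times2$ tables is proved in the appendix of \citet{KC18}. Put $P=\Upsilon(A)\Upsilon(B)=\tanh(\alpha/2)\tanh(\beta/2)$. We may assume that $P<3/4$. Then
\[
C=\frac{1+P}{1-P}=\frac{\cosh(\delta/2)}{\cosh((\alpha-\beta)/2)}
\]
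satisfies $1<C<7$, $\Gamma_2=C^2$ and $\cosh\delta\ge2C^2-1$. Comparing Taylor coefficients gives $\delta(2+\cosh\delta)\ge3\sinh\delta$, so
\[
\frac{1-1/\Gamma_\infty}{1-1/\Gamma_2}=\frac{\cosh\delta-\delta/\sinh\delta}{\cosh\delta-1}\le\frac{\cosh\delta+3}{\cosh\delta+2}\le\frac{2C^2+2}{2C^2+1}.
\]
This rearranges to $\Gamma_\infty\le C^2(2C^2+1)/(C^2+2)$. Moreover,
\[
(C^2+2)(7C-1)^2-C^2(2C^2+1)(7-C)^2=2(C+1)(C-1)^3(12C-C^2-1)>0.
\]
Hence $\sqrt{\Gamma_\infty}<(7C-1)/(7-C)=(3+4P)/(3-4P)$, which says that $\Upsilon(\Gamma_\infty)<4P/3$.

For optimality take $k$ equally likely levels, conditional independence, and $f_j=g_j=\frac12+\eta(2j-k-1)/(2k)$. The risk difference across each cut is $\eta/2$. If $A=B$ is the largest cut odds ratio, then $\Upsilon(A)\sim\eta/2$ as $\eta\to0$, while $r(X,Y)=\eta^2(1-k^{-2})/3$. The ratio tends to $\frac43(1-k^{-2})$. Let $k$ be large and perturb as in Theorem \ref{main}.
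\end{proof}

\begin{theorem}[reversing a given table]\label{exact}
Fix a $2\times2$ table with $OR_{XY}>1$, and let $2\le k\le\infty$. If an admissible $W$ with at most $k$ levels produces a Stratified Reversal, then the Exact Condition holds. If the Exact Condition holds, then some such $W$ produces Strong Simpson's Paradox.
\end{theorem}
\begin{proof}
We first show that $T_k$ is the supremum of $T(\mathcal U)$ over finite partitions with at most $k$ intervals. Since $f^*$ and $g^*$ are continuous and increasing, refinement increases $T(\mathcal U)$, and fine partitions approach $T_\infty$. It remains to treat partitions with exactly $k<\infty$ intervals.

Parametrize the arc $(x(u),y(u))$ by the time $t$ of the flow in Lemma \ref{flow}. Then $\dot u=ab\cosh x\cosh y$, so $dt$ is proportional to $\sqrt{f^*(1-f^*)g^*(1-g^*)}\,du$. Let $G(t_1,t_2)$ be the term of $T$ for the interval $[u(t_1),u(t_2)]$. It equals $\sigma e^{\bar x+\bar y}$ for that pair of points. By (\ref{tele}), there is a function $\phi$ with
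\[
G(t_1,t_2)=\frac{ab}4\int_{t_1}^{t_2}e^{x+y}\,dt-\phi(t_2-t_1).
\]
Let $\bar f,\bar g$ be the averages of $f^*,g^*$ over an interval $[u,v]$. Differentiating $G=(v-u)\bar f\bar g$ gives
\[
\frac{\partial^2G}{\partial u\,\partial v}=\frac{(f^*(v)-\bar f)(\bar g-g^*(u))+(g^*(v)-\bar g)(\bar f-f^*(u))}{v-u}>0.
\]
Thus $\phi''=\partial^2G/\partial t_1\partial t_2>0$. Now $T(\mathcal U)$ is a constant minus $\sum_j\phi(t_j-t_{j-1})$, so it is largest when the time steps are equal. Its value there is $T_k$.

Necessity follows from (\ref{total}) and Proposition \ref{reduce}, with grouping as before when $k=\infty$. For sufficiency choose $\mathcal U$ with $pq<P(X=1,Y=1)<T(\mathcal U)$. In its chain replace $f$ by $p+\lambda(f-p)$, where $0<\lambda<1$. This preserves the margins and admissibility, multiplies $\Cov(f,g)$ by $\lambda$, and keeps all cells bounded away from zero. For small $\epsilon$, choose $\lambda$ so that $\Cov(f,g)$ exceeds the observed covariance by $\epsilon$. The perturbation in the proof of Theorem \ref{main} then yields the given table.
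\end{proof}

The last result extends the bound $r\le\Upsilon(OR)$ to arbitrary real variables. Its proof uses the known principle that linear regressions and stochastic monotonicity determine the maximal correlation; see \citet{Yu08}. We include the argument.

\begin{lemma}\label{corr}
If two real variables have finite positive variances and all cut odds ratios at most $\theta>1$, then their correlation is at most $\rho=\rho_\infty(\theta)$.
\end{lemma}
\begin{proof}
Let $(U,V)$ have Plackett's distribution. It is exchangeable, with a smooth density, uniform margins on $[0,1]$, and all cut odds ratios equal to $\theta$. Apply the quantile functions of the given variables to $U$ and $V$. The resulting pair has the same margins as the given pair and a joint distribution function at least as large. By Hoeffding's identity, a covariance is the integral of the joint distribution function minus the product of the marginal ones \citep{Lehmann66}. So it suffices to show that the self-adjoint contraction $Sh(v)=E\{h(U)|V=v\}$ has norm at most $\rho$ on the mean zero functions in $L^2[0,1]$.

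By Lemma \ref{chain}, $P(U>s|V=v)$ is the increasing function $f^*(v)$ for $p=1-s$ and $A=\theta$. Hence $S$ preserves nondecreasing functions. Next, let $F^+$ and $F^-$ be the distribution functions of $U$ given $V>v$ and given $V\le v$. They have the form (\ref{roc}), with $z$ running through $[-\delta,\delta]$ and $\theta=e^{2\delta}$. For either sign,
\[
\int(F^--F^+)\,dF^\pm=\int_{-\delta}^{\delta}\frac{(\cosh\delta-\cosh z)e^{\pm z}}{2\sinh^2\delta}\,dz=\frac\rho2.
\]
As $du=v\,dF^-+(1-v)\,dF^+$, it follows that
\[
\Cov(U,1\{V>v\})=v(1-v)\int_0^1(F^--F^+)\,du=\frac{\rho\,v(1-v)}2.
\]
Differentiating gives $E(U|V=v)=\frac12+\rho(v-\frac12)$.

If $h$ is $L$-Lipschitz, then $Lu\pm h(u)$ are nondecreasing, and therefore so are $\rho Lv\pm Sh(v)$. Thus $Sh$ is $\rho L$-Lipschitz. For such $h$ with mean zero and norm one we get $\|S^nh\|\le L\rho^n$. Self-adjointness makes $\|S^nh\|$ log-convex in $n$, so $\|Sh\|^n\le\|S^nh\|$. Letting $n\to\infty$ gives $\|Sh\|\le\rho$. Lipschitz functions are dense, which completes the proof.
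\end{proof}

\begin{theorem}[least squares with real variables]\label{ls}
Let $X,Y,W$ have finite positive variances, with $r(W,Y)\ge0$. Suppose that the cut odds ratios of $W$ with $X$ and with $Y$ are at most $A$ and $B$. Then
\[
\emph{Least-Squares Reversal}\implies r(X,Y)<\rho_\infty(A)\rho_\infty(B),
\]
and the right side cannot be lowered.
\end{theorem}
\begin{proof}
The adjusted coefficient has the sign of $r(X,Y)-r(W,X)r(W,Y)$. Under a reversal both correlations with $W$ are therefore positive, and Lemma \ref{corr} bounds them.

For sharpness let $(W,X)$ and $(W,Y)$ have Plackett's distributions with parameters $A$ and $B$. The regressions on $W$ are linear with slopes $\rho_\infty(A)$ and $\rho_\infty(B)$, which are also the correlations. So
\[
r(X,Y)=\rho_\infty(A)\rho_\infty(B)+12E\{\Cov(X,Y|W)\}.
\]
Given $W$, couple $X$ and $Y$ countermonotonically with probability $\epsilon$ and independently otherwise. The last term is negative and tends to zero with $\epsilon$.
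\end{proof}

\end{document}
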